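# The Cost of Eliminating the Line Search from Stable Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanno and Kettler observed that a proper choice of the parameter in a quasi-Newton update would make the line search unnecessary while keeping the matrices positive definite. This paper determines how far that idea can be carried on strictly convex quadratics in $n$ variables. It considers, in exact arithmetic, all deterministic rules that evaluate the gradient once per update and keep the matrices positive definite. For $n\ge3$ the best such rule needs exactly $\lceil 3n/2\rceil+1$ steps in the worst case. For $n\ge4$, every rule has a quadratic on which fewer than $3n/2$ steps remove an arbitrarily small fraction of the error. If the matrix may also be rescaled at each step, the worst-case count of the best rule falls to between $n+\sqrt{2n}-2$ and $n+2\sqrt n+5$. The hard quadratics depend on the rule, and their condition numbers are not restricted.

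## I. Introduction

A quasi-Newton method for minimizing a function $f$ of $n$ variables carries a matrix $H_k$ that stands in for the inverse Hessian. With $g_k=\nabla f(x_k)$, step $k$ forms $s_k=-H_kg_k$, $\sigma_k=\alpha_ks_k$, $x_{k+1}=x_k+\sigma_k$ and $y_k=g_{k+1}-g_k$. In Shanno's parametrization [13] of Broyden's family [2], the next matrix is

$$H_{k+1}=H_k+t\,\frac{\sigma_k\sigma_k'}{\sigma_k'y_k}+\frac{u_ku_k'}{u_k'y_k},\qquad u_k=(1-t)\sigma_k-H_ky_k. \tag{1}$$

The values $t=\infty$, $1$ and $0$ give the BFGS, DFP and symmetric rank-one (SR1) updates. An update is *stable* if $H_{k+1}$ is positive definite. A step is *exact* if it minimizes $f$ along $s_k$.

Shanno and Kettler [14] showed that, after an exact step, the stable values of $t$ produce all positive multiples of a single search vector. Some stable $t$ therefore makes the next unit step exact. They tested five rules for $t$ with the aim of saving function evaluations. The question here is how much any rule can achieve.

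Let $f(x)=\frac12x'Ax+g_0'x$, with $A$ positive definite and unknown to the method, and let $f^*$ be its minimum. By a change of variables we take $x_0=0$ and $H_0=I$. A *method* is a deterministic rule that chooses $\alpha_k>0$ from $g_0,\dots,g_k$, evaluates $g_{k+1}$, and then chooses a stable update (1). It may use unlimited memory and computation. Function values give it nothing more, since the gradients determine them. A *scaled method* may in addition multiply $H_k$ by any positive number before updating, as proposed by Oren and Luenberger [10].

Let $N(n)$ be the least $N$ such that some method reaches the minimizer of every such $f$ within $N$ steps. Let $N_s(n)$ be the same quantity for scaled methods. We shall prove that, for $n\ge3$,

$$N(n)=\lceil 3n/2\rceil+1,\qquad n+\sqrt{2n}-2\le N_s(n)\le n+2\sqrt n+5. \tag{2}$$

Up to one step, the lower bounds apply to reducing $f-f^*$ by any fixed fraction, and not only to termination. Up to one step, the upper bounds are attained with unit step lengths.

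The classical results on termination without searches give up either stability or the use of (1) at every step. SR1 with unit steps terminates within $n+1$ steps if it does not break down [9, Section 6.2], but its matrices may be indefinite. Scaling has been used to stabilize it, for instance by Osborne and Sun [11]. Powell [12] obtained termination with unit steps by skipping every second update; see also [7]. Gay [4] proved termination within $2n$ steps for Broyden's unsymmetric method. Davidon [3], and more recently Ansari-Önnestam and Forsgren [1], combine termination with positive definiteness by using matrices outside (1). The method of [1] takes at most $n+1$ unit steps. By (2), no stable use of (1), with or without scaling, achieves $n+O(1)$.

Section II reduces the iteration to a recursion for one rational function and identifies the steps that bring termination closer. Section III proves the lower bounds. Section IV gives rules that attain the upper bounds, and Section V compares the results. Two classical devices are used: a tridiagonal matrix revealed one row at a time, in the manner of Nemirovsky and Yudin [8], and the correspondence between Krylov spaces, resolvents and moments [5].

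## II. Representation of the Iteration as a Function of the Parameters

We omit the index $k$ when a single step is considered. Put $B=H^{-1}$ and

$$a=g'Hg,\qquad Q=\frac{s'As}{a},\qquad h=g+\frac{As}{Q},\qquad b=h'Hh,\qquad \delta=\alpha-\frac1Q .$$

All of these are known once $y=\alpha As$ is known. The step is exact if and only if $\delta=0$. The vector $h$ is the gradient at the minimizer along the line, so that $h's=0$ and $g_{k+1}=h+\delta As$.

We write the update as

$$B_{k+1}=B^0+\theta hh',\qquad B^0=B-\frac{gg'}{a}+\frac{Ass'A}{\rho\,s'As},\qquad \rho>0. \tag{3}$$

For $\rho=1$ this is the usual form of the family (1) in terms of $B$ [9, Section 6.3], with $\theta=Q/((t-1+Q)a)$.

The parameter $\rho$, which is Huang's [6], accounts for scaling. Indeed $\rho_kB_{k+1}$ is an ordinary update of $\rho_kB_k$. A scaled method is thus one that chooses both $\theta_k$ and $\rho_k$ after seeing $g_{k+1}$. Its matrices in the usual normalization are $H_k/\rho_{k-1}$, where $\rho_{-1}=1$, and a *unit step* means $\alpha_k=1/\rho_{k-1}$.

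Let $D=A/\rho-B$, so that $s'Ds=a(Q/\rho-1)$. For $Q\ne\rho$, the SR1 update is given by

$$\theta^{R}=\frac{Q}{a(Q-\rho)},\qquad \frac A\rho-B^{R}=D-\frac{Dss'D}{s'Ds}. \tag{4}$$

The last matrix annihilates $s$ and every null vector of $D$.

The first lemma restates Theorems 1 and 2 of [14] for steps that need not be exact.

**LEMMA 1.** *Let $r=Hh+(b/a)Hg$. Then $r'As=0$, $h'r=b$ and $B^0r=h$. The update (3) is stable if and only if $1+\theta b>0$. In that case, with $\psi=1/(1+\theta b)$,*

$$s_{k+1}=-\rho\delta s-\psi r,\qquad a_{k+1}(Q_{k+1}-\rho)=\psi\,(\psi\,r'Ar-\rho b). \tag{5}$$

*The next unit step is exact if $b=0$, or if $b>0$ and $\psi=\rho b/r'Ar$.*

*Proof.* The first three identities follow from $g'Hh=0$ and $As=Q(h-g)$. The matrix $B-gg'/a$ is semidefinite with null space spanned by $s$, so $B^0$ is positive definite. Since $h'(B^0)^{-1}h=b$, the stability criterion follows.

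We have $H_{k+1}h=\psi r$ and $H_{k+1}As=\rho s$, which give $s_{k+1}$. They also give

$$a_{k+1}=\psi b+\rho\delta^2Qa,\qquad s_{k+1}'As_{k+1}=\psi^2r'Ar+\rho^2\delta^2Qa,$$

and (5) follows. After a unit step the gradient is $h-(\psi/\rho)Ar$. It is orthogonal to $s$, and in the two stated cases also to $r$. Q.E.D.

When $b>0$, every $\psi>0$ is therefore available to a stable method.

Let $K_j(k)$ be the span of $(H_kA)^is_k$ for $0\le i<j$. The *grade* $d_k$ is the dimension of $K_n(k)$. It is zero exactly when $x_k$ is the minimizer.

**LEMMA 2.** *Modulo $K_i(k)$, the vector $s_{k+i}$ is a nonzero multiple of $(H_kA)^is_k$. The range of $H_{k+i}-H_k$ lies in $K_{i+1}(k)$.*

*Proof.* Both statements hold for $i=0$. Assume them up to $i$. Then $H_kg_{k+i}\in K_{i+1}(k)$. Modulo this space, (5) at step $k+i$ gives

$$s_{k+i+1}\equiv-\psi H_{k+i}h\equiv-\psi H_kh\equiv-(\psi/Q)H_kAs_{k+i}.$$

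By (3), the range of $B_{k+i+1}-B_k$ lies in the span of $g_k,As_k,\dots,As_{k+i}$, hence in $B_kK_{i+2}(k)$. The identity $H_{k+i+1}-H_k=-H_k(B_{k+i+1}-B_k)H_{k+i+1}$ completes the induction. Q.E.D.

Write $E_j=K_j(0)$. For $j\le d_0$ the vectors $s_0,\dots,s_{j-1}$ are a basis of $E_j$. The matrix $B_k$ leaves $E_{k+1}$ invariant and is the identity on its orthogonal complement.

Lemma 2 also shows that $K_n(k)$ contains $s_{k+i}$ and is invariant under $H_{k+i}A$. Hence $d_{k+i}$ is at most the number of distinct eigenvalues of $H_{k+i}A$ on that space. If one of them has multiplicity at least $m$ there, then

$$d_{k+i}\le d_k-m+1. \tag{6}$$

Expansion in $B_k$-orthonormal eigenvectors of $H_kA$ gives

$$F_k(\lambda):=g_k'(A-\lambda B_k)^{-1}g_k=\sum_{i=1}^{d_k}\frac{w_i}{\lambda_i-\lambda},\qquad w_i>0,\quad \sum_i w_i=a_k, \tag{7}$$

with distinct $\lambda_i>0$. Thus $d_k$ is the degree of $F_k$. The function $G_k(\lambda)=h'(A-\lambda B^0)^{-1}h$ has an expansion of the same kind, with weights summing to $b$. Rational functions will take values in $\mathbb R\cup\{\infty\}$, with $1/\infty=0$.

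**THEOREM 1.** *For a stable update,*

$$G_k=\frac{aF_k}{a+\lambda F_k}-\frac aQ,\qquad F_{k+1}=\frac{G_k}{1-\theta\lambda G_k}+\frac{\rho\delta^2Qa}{\rho-\lambda}. \tag{8}$$

*We have $d_{k+1}=d_k-1$ if step $k$ is exact or if*

$$\theta_k=\frac1{\rho_kG_k(\rho_k)}. \tag{9}$$

*Otherwise $d_{k+1}=d_k$. If step $k-1$ was inexact and $\rho_k=\rho_{k-1}$, then (9) says that the update is SR1.*

*Proof.* Let $z=(A-\lambda B)^{-1}g$. Modulo $As$ we have $(A-\lambda B^0)z\equiv(1+\lambda F/a)h$. Also $(A-\lambda B^0)s=(1-\lambda/\rho)As$. Hence $(A-\lambda B^0)^{-1}h\equiv z/(1+\lambda F/a)$ modulo $s$. Now $h's=0$, and

$$h'z=F+s'Az/Q=F-(a+\lambda F)/Q.$$

This proves the first formula.

By the Sherman–Morrison formula,

$$\hat G:=h'(A-\lambda B_{k+1})^{-1}h=\frac{G}{1-\theta\lambda G}.$$

Since $g_{k+1}=h+\delta As$ and $(A-\lambda B_{k+1})^{-1}As=\rho s/(\rho-\lambda)$, the second formula follows.

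At infinity $1/F=-\lambda/a+O(1)$. Adding $\lambda/a$ removes this pole and leaves the others, so $G$ has degree $d_k-1$. If $b=0$, then $\hat G=G=0$. If $b>0$, then $1/G=-\lambda/b+O(1)$ and $1/\hat G=1/G-\theta\lambda$. Since $1/b+\theta>0$, the degree of $\hat G$ is again $d_k-1$.

The last term of (8) adds a pole unless $\delta=0$ or $\hat G$ already has a pole at $\rho$. The latter condition is (9). No cancellation occurs, because all weights are positive.

In the final case of the theorem, $F_k(\rho)=\infty$ by (8) at step $k-1$. Then $G_k(\rho)=a/\rho-a/Q$, and (9) becomes $\theta=\theta^R$. Q.E.D.

To our knowledge, the fact that exact steps contribute to termination even when they are not consecutive goes back to Powell [12]. The lower bounds rest on the converse part of Theorem 1.

We next ask what a method knows about $F_k$. Call two problems *indistinguishable at $x_k$* if they give the method the same $g_0,\dots,g_k$. The coefficients of (8) are then the same for both at every step $j<k$. The *order of contact* of rational functions $F,\tilde F$ at $\lambda_0$ is the order to which

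$$|F-\tilde F|\big/\sqrt{(1+F^2)(1+\tilde F^2)}$$

vanishes there. It is positive exactly when $F(\lambda_0)=\tilde F(\lambda_0)$.

**LEMMA 3.** *For two problems indistinguishable at $x_k$, let $\omega_j$ be the order of contact of $F_j$ and $\tilde F_j$ at $\lambda_0$. For $j<k$ we have $\omega_{j+1}=\omega_j$, unless step $j$ is inexact and $\rho_j=\lambda_0$. In that case $\omega_{j+1}\ge1$, and $\omega_{j+1}=\omega_j+2$ if (9) fails at step $j$ for both problems.*

*Proof.* A fractional linear map preserves the order of contact if its coefficients are analytic at $\lambda_0$ and its determinant is nonzero there. The maps $F\mapsto G\mapsto\hat G$ are of this kind. So is $\hat G\mapsto F_{j+1}$, outside the stated case.

In that case both new functions have a simple pole at $\lambda_0$, and their difference is that of the two functions $\hat G$. If neither $\hat G$ has a pole there, the denominator in the definition of contact gains a pole of order two. Q.E.D.

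In particular, once a value $\rho$ has been used at an inexact step, the observed gradients determine $F_k(\rho)$ at all later steps.

**LEMMA 4.** *Let $\tilde A$ be symmetric with $\tilde As_j=As_j$ for $j\le k$. Suppose that $\tilde Az=\lambda B_{k+1}z$, $h_k'z=0$ and $\lambda\notin\{\rho_0,\dots,\rho_k\}$. Then $z$ is orthogonal to $\tilde A^ig_0$ for every $i\ge0$.*

*Proof.* We have $s_k'Az=\lambda s_k'B_{k+1}z=(\lambda/\rho_k)s_k'Az$, so $s_k'Az=0$. The vectors $g_k,h_k,g_{k+1}$ differ by multiples of $As_k$. Hence $z$, being orthogonal to one of them, is orthogonal to all three, and $B_{k+1}z=B_kz$. Repeating the argument for steps $k-1,\dots,0$ gives $\tilde Az=\lambda z$ and $g_0'z=0$. Q.E.D.

## III. Lower Bounds for Every Choice of the Parameters

Fix a method. Let $e_1,\dots,e_n$ be the coordinate vectors, and take

$$g_0=e_1,\qquad A=\sum_{i=1}^nq_iv_iv_i',\qquad v_i=e_i+\mu_ie_{i+1}\ \ (i<n),\qquad v_n=e_n, \tag{10}$$

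with $q_i,\mu_i>0$. This matrix is tridiagonal and positive definite. Moreover $d_0=n$, and $E_k$ is spanned by $e_1,\dots,e_k$. We occasionally set one $\mu_i$ to zero for comparison.

The gradients $g_0,\dots,g_k$ depend only on the $q_i,\mu_i$ with $i\le k$. The same is therefore true of $B_k$, $s_k$ and $\alpha_k$. Before step $k$ we may change the remaining parameters without changing the past.

By Lemma 2, $\ell=e_{k+1}'s_k\ne0$. Direct substitution gives two facts.

(A) $Q_k$ is a strictly increasing affine function of $q_{k+1}$. It does not depend on $\mu_{k+1}$ or on later parameters.

(B) For $k\le n-2$, $b_k$ equals $(q_{k+1}\mu_{k+1}\ell/Q_k)^2$ plus a nonnegative term independent of $\mu_{k+1}$.

By (A), an arbitrarily small decrease of $q_{k+1}$ makes step $k$ inexact. We make every step that we construct inexact.

Call step $j$ *useful* if $\rho_j\in\{\rho_0,\dots,\rho_{j-1}\}$ and (9) holds. Otherwise call it *lost*. By Lemma 3 this classification depends only on $g_0,\dots,g_{j+1}$. Let $L_k$ be the number of lost steps among $0,\dots,k-1$. Theorem 1 gives

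$$d_k\le n-k+L_k. \tag{11}$$

**LEMMA 5.** *Let steps $0,\dots,k-1$ be inexact, where $k\le n-1$. If $k<n-1$, set $\mu_{k+1}=0$. Then $d_k=L_k+1$ for all but finitely many $q_{k+1}$.*

*Proof.* Now $d_0=k+1$. By Theorem 1, it suffices to ensure that (9) fails at each step $j<k$ at which $\rho_j$ is a new value.

At such a step, (8) expresses $G_j(\rho_j)$ as an invertible fractional linear function of $F_0(\rho_j)$, with coefficients independent of $q_{k+1}$. In turn, $F_0(\rho_j)$ is obtained from $1/(A_{k+1,k+1}-\rho_j)$ by composing the invertible maps

$$\xi\mapsto 1/(A_{ii}-\rho_j-A_{i,i+1}^2\,\xi),\qquad i=k,\dots,1.$$

Thus $G_j(\rho_j)$ is an injective function of $q_{k+1}$, and each such step excludes at most one value. Q.E.D.

The next lemma turns lost steps into a bound on the error.

**LEMMA 6.** *Let $n\ge2$, let steps $0,\dots,n-3$ be inexact, and let $0<\epsilon<1$. There are positive $q_{n-1},\mu_{n-1},q_n$ such that*

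$$f(x_j)-f^*\ge(1-\epsilon)\,(f(x_0)-f^*) \tag{12}$$

*for every $j<n+L_{n-2}$.*

*Proof.* Put $k=n-2$, $L=L_k$ and $K=K_{L+1}(k)$. Choose $q_{n-1}$ by Lemma 5. When $\mu_{n-1}=0$, the $L+1$ vectors that define $K$ are independent, lie in $E_{n-1}$, and do not depend on $q_n$. The matrix $A$ is then positive definite on $K$, even for $q_n=0$.

By continuity there is a constant $C$ such that $f\ge-C$ on $x_k+K$ for all $(\mu_{n-1},q_n)$ near $(0,0)$. By Lemma 2 this set contains $x_k,\dots,x_{k+L+1}$. The earlier function values are fixed, so we may assume that they too are at least $-C$.

Fix a small $\mu_{n-1}>0$. Let $z$ satisfy $z_1=1$ and $v_i'z=0$ for $i<n$. Minimizing along $z$ gives $f^*\le-1/(2q_nz_n^2)$. For small $q_n$ we therefore have $C\le\epsilon|f^*|$. Since $f(x_0)=0$, this gives (12). Q.E.D.

For an unscaled method, step $0$ is lost, and a later step is useful exactly when its update is SR1. We shall arrange that each useful step consumes a positive eigenvalue of $A-B_k$, and that only lost steps create them.

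**THEOREM 2.** *For every unscaled method and $n\ge3$, there is a quadratic on which termination takes at least $\lceil3n/2\rceil+1$ steps. For $n\ge4$ and $0<\epsilon<1$, there is also a quadratic on which (12) holds for all $j<3n/2$.*

*Proof.* Let $A_k$ be the sum of the first $k$ terms of (10). Let $p_k$ be the number of positive eigenvalues of $A-B_k$, for the parameters in force just after step $k-1$.

We first record the effect of one update. By (4), $A-B^R$ is a Schur complement of $A-B_k$. It has one positive eigenvalue fewer than $A-B_k$ if $Q_k>1$, and the same number if $Q_k<1$.

If $Q_k<1$ and $k\le n-2$, then $\theta^R<0$. By (A) and (B) we can increase $\mu_{k+1}$ until $1+\theta^Rb_k\le0$. We call this *blocking* the step. A blocked step is lost. Moreover, every stable $\theta$ then exceeds $\theta^R$, so that $A-B_{k+1}\preceq A-B^R$.

*Steps 0 and 1.* Choose $q_1,\mu_1$ so that step $0$ is inexact. The matrix $A_1-B_1$ annihilates $e_1$ and is negative on the null vector of $A_1$ in $E_2$. On $E_2$ it therefore equals $-ce_2e_2'$ with $c>0$.

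Choose $q_2<c$ so that step $1$ is inexact. Then $Q_1<1$. For $\mu_2=0$, the SR1 update would reproduce $A$ on $E_2$ and would be stable. By (B) there is thus a $\mu_2>0$ with $1+\theta^Rb_1=0$. We take this value, and step $1$ is lost.

Now $B^Rr_1=0$, so the leading $3\times3$ block of $B^R$ is singular. So is that of $A_2$. Both matrices agree with $A$ on $E_2$, and their common leading $2\times2$ block is nonsingular. The two $3\times3$ blocks are therefore equal. Hence

$$B_2=A_2+\tau h_1h_1'+P,\qquad \tau>0, \tag{13}$$

where $P$ is the orthogonal projection onto $E_3^\perp$.

*Step 2.* By (5), $h_1's_2=-\psi_1b_1\ne0$. So (13) gives $Q_2<1$ for small $q_3$. Choose such a $q_3$, with step $2$ inexact. If $n=3$, this is the last step, which is treated below.

If $n\ge4$, block the step, and choose the later parameters so that $\sum_{i\ge4}q_iv_iv_i'\preceq P$. Then $A-B_2\preceq q_3v_3v_3'$. Three steps have now been lost, and $p_3\le1$.

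*Steps $3\le k\le n-2$.* Decrease $q_{k+1}$ slightly, so that the step is inexact and $Q_k\neq1$. This creates no positive eigenvalue of $A-B_k$.

If $Q_k>1$, make no other change. A useful step then gives $p_{k+1}\le p_k-1$. A lost step gives $p_{k+1}\le p_k$, since $B_{k+1}-B^R$ has rank at most one.

If $Q_k<1$, block the step. This replaces one positive rank-one term of $A$ by another, so $p_{k+1}\le p_k+1$.

Since $p_3\le1$ and $p_k\ge0$, the useful steps among $3,\dots,k-1$ outnumber the lost ones by at most one. There are thus at most $\lfloor k/2\rfloor-1$ of them, and

$$L_k\ge\lceil k/2\rceil+1\qquad(2\le k\le n-1). \tag{14}$$

For $n\ge4$, stop the construction after step $n-3$ and apply Lemma 6. Since $L_{n-2}\ge\lceil n/2\rceil$, this proves the second assertion.

*The last step, $k=n-1$.* For the first assertion we continue to this step. Exclude the finitely many $q_n$ for which it is exact, or $Q_{n-1}=1$, or the conclusion of Lemma 5 fails. A slight decrease of $q_n$ avoids these values.

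If $Q_{n-1}>1$, the preceding count applies unchanged. If $Q_{n-1}<1$, increase $q_n$ toward the value $q^*$ at which $Q_{n-1}=1$. Then $\theta^R\to-\infty$.

For any $q_n$, step $0$ is the only lost step that could lower the grade, so $d_{n-1}\ge L_{n-1}\ge2$. Since $b=0$ only at grade one, $b_{n-1}$ is positive at $q^*$. Thus SR1 is unstable for all $q_n$ slightly below $q^*$. We choose such a value that is not excluded, and the step is lost.

In both cases (14) holds for $k=n$. Lemma 5 and Theorem 1 give $d_n=L_n\ge\lceil n/2\rceil+1$. Each further step lowers the grade by at most one. Q.E.D.

A scaled method escapes this count by changing $\rho$. It may also return to any earlier value of $\rho$, so all of those values must be blocked at once.

**THEOREM 3.** *For every scaled method, $n\ge2$ and $0<\epsilon<1$, there is a quadratic on which (12) holds for all $j<n+\sqrt{2n}-2$.*

*Proof.* Suppose that steps $0,\dots,k-1$ have been constructed. Put $L=L_k$ and $m=k+L$, and assume $m\le n-2$. We claim that one of the steps $k,\dots,m$ can be made lost. Step $0$ is always lost, so let $k\ge1$, and put $\rho_*=\min_{j<k}\rho_j$.

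Choose $q_{k+1}$ by Lemma 5. Choose the parameters with $i\ge k+2$ so that $\sum_{i\ge k+2}q_iv_iv_i'\preceq\frac12\rho_*I$. When $\mu_{k+1}=0$, the space $K=K_{L+1}(k)$ has dimension $L+1$ and lies in $E_{k+1}$. Therefore

$$z'Az<\rho_*\min_{u\in K}\,(z-u)'B_k(z-u)\qquad(0\ne z\in E_{k+1}^\perp), \tag{15}$$

because the minimum equals $z'z$. The vectors defining $K$ are independent, so (15) persists under small changes of the parameters with $i>k$.

Take $\mu_{k+1}>0$ small, and make the following steps inexact by changes small enough to preserve (15). If a step before $m$ is lost, the claim holds. Otherwise $L_m=L$, and $\rho_0,\dots,\rho_{m-1}$ are all at least $\rho_*$. We show that all poles of $G_m$ then lie below $\rho_*$.

At any step, (3) and Lemma 1 give

$$z'B^0z\ge\min_\xi\,(z-\xi s)'B(z-\xi s),$$

$$z'(B^0+\theta hh')z\ge\min_\xi\,(z-\xi r)'B^0(z-\xi r),$$

the second for every stable $\theta$. By (5), $r_j$ lies in the span of $s_j$ and $s_{j+1}$. By Lemma 2, the vectors $s_k,\dots,s_m$ lie in $K$.

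Let $B^0$ now denote the matrix at step $m$ formed with $\rho=\rho_*$. By (8), this choice of $\rho$ does not affect $G_m$. Chaining the two inequalities gives

$$z'B^0z\ge\min_{u\in K}\,(z-u)'B_k(z-u).$$

By (15) and the minimax principle, $(B^0)^{-1}A$ has at least $n-k-1$ eigenvalues below $\rho_*$. By Lemma 4, none of the corresponding eigenvectors is orthogonal to $h_m$. Each of these eigenvalues is therefore simple and is a pole of $G_m$. By (11), the degree of $G_m$ is at most $n-m+L-1=n-k-1$. Hence it has no other poles.

It follows that $-\infty<G_m(\rho_j)<0$ for every $j<m$. By Lemma 3, (8) and (A), these values do not change when $\mu_{m+1}$ is increased. By (B) we can increase it until

$$1+\frac{b_m}{\rho_jG_m(\rho_j)}\le0\qquad\text{for all }j<m.$$

Every useful update is now unstable, so step $m$ is lost. This proves the claim.

Apply the claim afresh after each lost step. The $i$th lost step then occurs within the first $i(i+1)/2$ steps. Do this up to the largest $i\ge0$ with $i(i+1)/2\le n-2$, and make the remaining steps through $n-3$ inexact. Maximality gives $(i+\frac32)^2\ge2n-\frac74$, and hence

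$$L_{n-2}\ge i\ge\sqrt{2n}-2.$$

Lemma 6 completes the proof. Q.E.D.

## IV. Choosing the Parameters

Let $A$ and $g_0\ne0$ now be arbitrary, and put $\nu=d_0\le n$. Step $\nu-1$ is the first at which $As_k$ lies in the span of $s_0,\dots,s_k$. The method can recognize this before making that update. From then on it knows $A$ on $E_\nu$, which contains all later steps.

It can then make every later step exact in either of two ways. It may take $\alpha_k=1/Q_k$. Or it may keep unit steps and choose $\psi$ as in Lemma 1, beginning with update $\nu-1$. What remains is to lower the grade as often as possible while $A$ is still unknown.

Without scaling, we take unit steps and choose update $k\le\nu-2$ as follows.

1. If SR1 is defined and stable, use it.
2. Otherwise compute $\gamma=\max_{j\le k}(r_k'As_j)^2/(s_j'As_j)$. If $\gamma>0$, take $\psi_k=2b_k/\gamma$.
3. If $\gamma=0$, take $\theta_k=0$.

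By the Cauchy–Schwarz inequality, $\gamma\le r_k'Ar_k$. In case 2, (5) therefore gives $Q_{k+1}>1$. The next step overshoots on purpose, and by (4) its SR1 update is stable.

**THEOREM 4.** *There is an unscaled method that terminates within $\lceil3n/2\rceil+1$ steps on every strictly convex quadratic. There is one with unit steps that terminates within $\lfloor3n/2\rfloor+2$ steps.*

*Proof.* Follow the rule above. At step $\nu-1$ use SR1 if it is defined and stable, and $\theta=0$ otherwise. For $k\le\nu$ put

$$Z_k=\{z\in E_k:Az=B_kz\},\qquad c_k=k-\dim Z_k.$$

Then $c_0=c_1=0$, and $Z_{k+1}$ always contains $s_k\notin E_k$.

If $z\in Z_k$ and $g_k'z=0$, then $s_k'Az=s_k'B_kz=0$, and (3) gives $z\in Z_{k+1}$. Thus $c_{k+1}\le c_k+1$ for every update. For SR1, (4) gives $c_{k+1}\le c_k$.

We next show that $c_{k+1}\le1$ in case 3. Here $r=r_k$ lies in $E_{k+2}\setminus E_{k+1}$ and is $A$-conjugate to $E_{k+1}$. The matrix

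$$\tilde A=A-\frac{Arr'A}{r'Ar}$$

agrees with $A$ on $E_{k+1}$ and annihilates $r$. So $E_{k+2}$ is invariant under $\tilde A$ and is spanned by the vectors $\tilde A^ig_0$.

Complete $r$ to a $B_{k+1}$-orthogonal basis of $E_{k+2}$ consisting of eigenvectors of $H_{k+1}\tilde A$. Each of the other basis vectors $z$ satisfies $h_k'z=r'B_{k+1}z=0$. By Lemma 4 its eigenvalue is $1$. These vectors span $E_{k+2}\cap h_k^\perp$. Hence $Z_{k+1}\supseteq E_{k+1}\cap h_k^\perp$, and $c_{k+1}\le1$.

Given $1\le k\le\nu$, let $j\le k$ be the largest index such that $j=1$ or step $j-1$ falls under case 3. Among steps $j,\dots,k-1$, every update other than SR1 is followed by SR1, except possibly the last. Since $c_j=0$ for $j=1$ and $c_j\le1$ otherwise,

$$c_k\le c_j+\lceil(k-j)/2\rceil\le\lceil k/2\rceil .$$

By (6), applied from the initial point to the eigenvalue $1$,

$$d_k\le\nu-k+\lceil k/2\rceil+1\qquad(0\le k\le\nu). \tag{16}$$

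Exact steps from $x_\nu$ therefore give termination within $\nu+\lceil\nu/2\rceil+1$ steps.

For unit steps, use Lemma 1 from update $\nu-1$ onward instead. By Theorem 1 and (16), $d_\nu\le d_{\nu-1}\le\lfloor\nu/2\rfloor+2$. This gives the second bound. Q.E.D.

With scaling, one choice of $\rho$ can make a whole block of SR1 updates stable. For this the method needs a lower bound on the curvature in directions it has not yet explored. High order of contact supplies one.

**LEMMA 7.** *Let $J\ge1$ and $d_k\ge J+1$. Suppose that the functions $F_k$ of all problems indistinguishable at $x_k$ have contact of order at least $2J+5$ at $\lambda=1$. Then $g_0,\dots,g_k$ determine a number $\rho\in(0,1)$ such that $A-\rho B_k$ is positive definite on $K_J(k)$.*

*Proof.* All poles are simple, so any two of these functions differ by $O((\lambda-1)^{2J+3})$. Comparing Laurent coefficients in (7), we see that the data determine

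$$\sum_{\lambda_i\ne1}w_i(\lambda_i-1)^{-j}\qquad(1\le j\le2J+3). \tag{17}$$

The method can compute these sums from any one positive definite matrix consistent with the data.

Let $\pi$ be a polynomial of degree less than $J$ whose coefficient vector has Euclidean norm one. Put

$$I_l(\pi)=\sum_{\lambda_i\ne1}w_i\lambda_i\,\pi(\lambda_i)^2(\lambda_i-1)^{-2l}.$$

Since $\lambda\pi(\lambda)^2$ has degree at most $2J-1$, both $I_J$ and $I_{J+1}$ are known linear combinations of the sums (17). They are positive, because at least $J$ of the $\lambda_i$ differ from $1$. Hölder's inequality and compactness give

$$I_0(\pi)\ge\eta:=\min_\pi\frac{I_J(\pi)^{J+1}}{I_{J+1}(\pi)^{J}}>0,$$

and $\eta$ is determined by the data.

Let $z=\pi(H_kA)s_k$. Then $z'Az=\sum_i w_i\lambda_i\pi(\lambda_i)^2\ge\eta$. Since $\pi^2\le J$ on $[0,1]$,

$$z'B_kz=\sum_i w_i\pi(\lambda_i)^2\le Ja_k+z'Az.$$

Any positive $\rho<\eta/(Ja_k+\eta)$ has the required property. Q.E.D.

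**THEOREM 5.** *There is a scaled method with unit steps that terminates within $n+2\sqrt n+5$ steps on every strictly convex quadratic.*

*Proof.* Put $J=\lceil\sqrt n\rceil$. The method has two stages. It leaves either one on reaching update $\nu-1$, and then uses Lemma 1 to make all later steps exact.

*First stage.* Keep $\rho=1$ until $J+3$ inexact steps have been taken. Use $\theta=0$ through the first inexact step. After that $G_k(1)$ is known at each update, and we choose $\theta_k\in\{0,1\}$ so that (9) fails. All these updates are stable.

By Lemma 3, the stage ends with contact of order at least $1+2(J+2)=2J+5$ at $\lambda=1$. By Theorem 1, at least $J+2$ of its steps leave the grade unchanged. Hence $d_k\ge\nu-k+J+2\ge J+1$ at every later $k\le\nu-2$.

*Second stage.* Proceed in blocks of $J$ steps. At the first step $k$ of a block, choose $\rho$ by Lemma 7. Use this $\rho$ and the SR1 update throughout the block. Since $\rho\ne1$, the order of contact at $1$ is preserved, and Lemma 7 applies again at the next block.

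The directions of a block are independent vectors of $K_J(k)$, on which $D=A/\rho-B_k$ is positive definite. By (4), the successive numbers $s_j'(A/\rho-B_j)s_j$ are the pivots of Gaussian elimination on the Gram matrix of $D$ in these directions. By induction they are positive. Thus $Q_j>\rho$ and $\theta_j^R>0$, and every update is stable.

After $i$ steps of the block, $A/\rho-B_{k+i}$ annihilates all $i$ directions. By (6), $d_{k+i}\le d_k-i+1$. So at most one step in each block, complete or not, fails to lower the grade.

*The count.* The first stage, if completed, takes more than $J$ steps, so there are at most $n/J$ blocks. The grade fails to fall at no more than $J+3$ steps of the first stage, one step per block, and step $\nu-1$. The total number of steps is therefore at most

$$\nu+(J+3)+n/J+1\le n+2\sqrt n+5.\qquad\text{Q.E.D.}$$

## V. Comparison of the Results

Theorems 2–5 prove (2). Table I lists the worst-case number of steps of the best stable deterministic method in each class, for $n\ge3$.

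**TABLE I**

| Free choices | Lower bound | Upper bound |
|---|---|---|
| $t$, with unit steps | $\lceil3n/2\rceil+1$ | $\lfloor3n/2\rfloor+2$ |
| $t$ and step length | $\lceil3n/2\rceil+1$ | $\lceil3n/2\rceil+1$ |
| $t$ and scale, with unit or free steps | $n+\sqrt{2n}-2$ | $n+2\sqrt n+5$ |

The first row is exact for odd $n$ and leaves a gap of one step for even $n$. In the last row the order $\sqrt n$ of the excess over $n$ is determined, but its constant is not.

On a quadratic, an exact search that evaluates one trial point and then the accepted point costs at most $2n$ evaluations after the initial one. Perfect prediction of $t$ would reduce this to $n+1$. Table I shows that, in the worst case, a stable choice of $t$ can obtain only half of this saving, up to an additive constant. Scaling recovers all but $\Theta(\sqrt n)$ of it.

The rules of Section IV use the whole history and may take very long steps. They establish that the lower bounds are sharp in the senses just stated, and they are not proposed for floating-point computation. The best counts for randomized rules, or under a prescribed bound on the condition number, are not determined here.
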